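# On the Hardness of the Minimal Committee Problem for Almost Uniformly Distributed Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Khachai's algorithm finds a minimal committee of a system of linear inequalities in $n$ variables that is uniformly distributed in the sense of Gale. If the consistent subsystems exceed the uniform size by at most $t$, its asymptotic accuracy is $1+2t/(n-1)$. It is shown that, unless P = NP, these results cannot be improved even at $t=1$. When $n$ is part of the input and $1\le t\le n^{1-\rho}$ for a fixed $\rho>0$, it is NP-hard to tell whether the size of a minimal committee equals Khachai's lower estimate or his upper estimate. For variable $n$ and every efficiently computable, polynomially bounded $t>0$, accuracy $1+2t/(n-1)-n^{-c}$ is NP-hard to achieve for each fixed $c$. In every fixed dimension $n\ge3$, the problem is APX-hard for $t=1$. It is also APX-hard for systems of $2k+n$ inequalities in general position having at least $k$ normal vectors in every open hemisphere. Thus exact solvability depends on the parity of the number of inequalities.

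## INTRODUCTION

A committee replaces the missing solution of an inconsistent system by several vectors, a majority of which satisfies each constraint. Small committees of linear inequalities give short majority rules in pattern recognition (see the survey [1]). Khachai [2] proposed a polynomial algorithm for constructing them and proved it exact on the uniformly distributed systems of Gale [3]. He estimated its accuracy on other systems through a parameter $t$, called here the *excess*, which measures the departure from uniformity.

The minimal committee problem for linear inequalities was later proved NP-hard [4]. The related problem of a minimal affine separating committee has no constant-factor approximation unless P = NP (see [5]), and it remains NP-hard in fixed dimension for points in general position [6]. An algorithm for fixed dimension based on multiplicative weights is given in [7]. Khot and Saket [8] proved hardness of learning an intersection of two halfspaces by any function of a constant number of halfspaces. The statements of these results do not restrict the excess, so they leave open whether nearly uniform systems admit better algorithms than that of [2].

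This paper gives reductions in which the excess is prescribed and may take its least positive value. In variable dimension they match the estimate of [2], including its constant. In fixed dimension $n\ge3$ they exclude an approximation scheme, unless P = NP, as soon as the excess is positive. All the reductions are deterministic and use one geometric construction.

## PROBLEM AND KNOWN ESTIMATES

Let $\mathbb N_m=\{1,\dots,m\}$ and $n\ge 2$. Consider the system

$$(a_j,x)>0\qquad(j\in\mathbb N_m),\tag{1}$$

where $a_j\in\mathbb Q^n$. A *committee* is a finite sequence of vectors such that each inequality holds for more than half of them. Since the inequalities are strict, real and rational members are interchangeable. The least size $q_{\min}$ of a committee is odd, because any member can be deleted from a committee of even size.

For $t\in\{0,\frac12,1,\frac32,\dots\}$ put

$$d=2t+n-1,\qquad \alpha=\frac d{n-1}=1+\frac{2t}{n-1}.$$

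**Definition.** System (1) belongs to the class $\mathcal S(n,t)$ if

(1) it is in *general position*: $m>n$ and any $n$ of the $a_j$ are linearly independent;

(2) $m\equiv d\pmod 2$, and no consistent subsystem has more than $(m+d)/2$ inequalities.

For integer $t$, this means that $m=2k+n-1$ and that consistent subsystems have at most $k+n-1+t$ inequalities. The class $\mathcal S(n,0)$ consists of the uniformly distributed systems.

The class $\mathcal S(n,\frac12)$ is their counterpart for $m=2k+n$. In general position, its defining condition says that every open halfspace bounded by a hyperplane through the origin contains at least $k$ of the $a_j$. One cannot demand more, since a hyperplane through $n-1$ of the vectors leaves only $2k+1$ others.

Counting votes gives $q_{\min}\ge m/d$ on $\mathcal S(n,t)$. The following theorem is known.

**Theorem 1** [2]. *Let $t$ be an integer and let system (1), with $m=2k+n-1$, belong to $\mathcal S(n,t)$. Then*

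$$q^-:=2\left\lceil\frac{k-t}{2t+n-1}\right\rceil+1\ \le\ q_{\min}\ \le\ q^+:=2\left\lceil\frac{k}{n-1}\right\rceil+1,$$

*and a committee of at most $q^+$ members can be found in polynomial time.*

Here $q^-$ and $q^+$ are the least odd integers not less than $m/d$ and $m/(n-1)$, respectively. Hence the algorithm is exact for $t=0$, and in general its output satisfies

$$q_{\rm approx}<\alpha\, q_{\min}+2.\tag{2}$$

For $m=2k+n$ the algorithm also returns at most $2\lceil k/(n-1)\rceil+1$ members, so (2) holds for half-integer $t$ as well.

## CONSTRUCTION OF SYSTEMS WITH PRESCRIBED EXCESS

Let $t>0$, so that $d\ge n$. A *table* consists of

- an odd number $q\ge3$;
- a rational $d\times(n-1)$ matrix $U$ with all row sums equal to 1 (zero columns are allowed);
- nonempty finite *lists* $\Lambda_i\subset\mathbb Q$ $(i\in\mathbb N_d)$ such that each $L_i=(q-1)/|\Lambda_i|$ is an even integer.

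A vector $v\in\mathbb R^{n-1}$ *hits* row $i$ if $(Uv)_i\in\Lambda_i$.

The *slots* of row $i$ are the $q-1$ triples $(i,\lambda,h)$ with $\lambda\in\Lambda_i$ and *height* $h\in\mathbb N_{L_i}$. A slot is *long* if $h=L_i$ and $\lambda\ne\max\Lambda_i$, and *short* otherwise. Thus row $i$ has $q-|\Lambda_i|$ short slots.

A *filling* is a sequence of pairs of vectors $(v^s,w^s)$, $s\in\mathbb N_{q-1}$, with the following property. For every $i$, the pairs $((Uv^s)_i,(Uw^s)_i)$ run through $\Lambda_i\times\mathbb N_{L_i}$, and $(Uw^s)_i\equiv s\pmod2$.

**Remark.** Suppose that all lists have size $K$, that $q=KL+1$, and that there are $K$ vectors $v$ whose values $(Uv)_i$ run through $\Lambda_i$ in every row. Then the pairs $(v,h\mathbf 1)$, $h\in\mathbb N_L$, form a filling, where $\mathbf 1$ is the all-ones vector.

**Theorem 2.** *In time polynomial in $q$ and the size of a table, one can construct a system of $m=qd$ inequalities in $\mathcal S(n,t)$ and attach two of its inequalities to each slot so that the following holds. Say that $x$ covers a slot if it satisfies both attached inequalities.*

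*(a) If the table has a filling, then $q_{\min}=q$.*

*(b) If $x$ covers at least $n$ slots, they lie in distinct rows. If it covers $d$ slots, their heights have the same parity.*

*(c) If $x$ covers short slots $(i,\lambda_i,h_i)$, $i\in S$, where $|S|=n$, then some $v$ satisfies $(Uv)_i=\lambda_i$ for all $i\in S$.*

The system is obtained by restricting Gale's alternating moment curve [3] of degree $d$ to a suitable $n$-dimensional space of polynomials. The use of close pairs of opposite inequalities follows [9] and [6].

Two lemmas are needed. The first is the usual principle of symbolic perturbation (cf. [10]). The notation $1\gg\varepsilon_1\gg\dots\gg\varepsilon_5>0$ means that each parameter is sufficiently small once the preceding ones are fixed.

**Lemma 1.** *Let $f\in\mathbb Z[\varepsilon_1,\dots,\varepsilon_5]$ have degree at most $b$, and let the absolute values of its coefficients sum to at most $2^b$. Then its sign for $1\gg\varepsilon_1\gg\dots\gg\varepsilon_5>0$ equals its sign at the point $\varepsilon_r=2^{-(b+1)^r}$, $r\in\mathbb N_5$.*

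**Proof.** Order the monomials by the exponent of $\varepsilon_5$, then by that of $\varepsilon_4$, and so on. The first sign is that of the coefficient of the least monomial present. At the stated point, this monomial exceeds every later one by a factor of at least $2^{b+1}$. □

The second lemma is a two-sided form of the rank argument of Gabizon and Raz [11] (see also [12]). Let $G=G(\theta)$ be the $d\times(n-1)$ matrix with entries $G_{ia}=\theta^{ia}$.

**Lemma 2.** *Let $1\le r\le n$. Let $B$, $M$, $Z$ be real matrices of sizes $n\times r$, $n\times d$, $(n-1)\times(n-r)$ and of ranks $r$, $n$, $n-r$, respectively. Then $\det[B\mid MG(\theta)Z]$ is a nonzero polynomial in $\theta$.*

**Proof.** Row operations reduce the claim to $\det(M'GZ)\not\equiv0$, where $M'$ has $n-r$ independent rows. By operations on the rows of $M'$ and the columns of $Z$, we may assume that their last nonzero entries occur at positions $i_1<\dots<i_{n-r}$ and $a_1<\dots<a_{n-r}$. Entry $(g,h)$ of $M'GZ$ then has degree exactly $i_ga_h$. By the strict rearrangement inequality, the diagonal gives the only term of greatest degree in the determinant. □

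**Proof of Theorem 2.** We first use real parameters $1\gg\theta\gg\delta\gg\varepsilon\gg\eta\gg\zeta>0$. Only finitely many smallness conditions will be imposed on them.

*Step 1. The inequalities.* Let $\beta_{i,1}<\dots<\beta_{i,q}$ be the numbers

$$\lambda+\delta(h-\tfrac12)\quad(\lambda\in\Lambda_i,\ h\in\mathbb N_{L_i}),\qquad \max\Lambda_i+\delta(L_i+\tfrac12).$$

The slot $(i,\lambda,h)$ corresponds to the interval $[\beta_{i,l},\beta_{i,l+1}]$ with left end $\lambda+\delta(h-\frac12)$. Here $l\equiv h\pmod 2$, and the interval contains $\lambda+\delta h$ in its interior. The interval of a short slot shrinks to $\lambda$ as $\delta\to0$.

Put $\tilde U=U+\varepsilon G(\theta)$ and $W(z)=\prod_{i=1}^d(z-i)$. For $x=(u_0,u)\in\mathbb R\times\mathbb R^{n-1}$ let

$$P_x(z)=u_0W(z)-\sum_{i=1}^d(\tilde Uu)_i\frac{W(z)}{z-i}.$$

With nodes $z_{i,l}=i+\eta\beta_{i,l}$ and signs $\sigma_{i,l}=(-1)^{d-i+l-1}$, consider the system

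$$\sigma_{i,l}P_x(z_{i,l})>0\qquad(i\in\mathbb N_d,\ l\in\mathbb N_q).\tag{3}$$

Since $q$ is odd, the signs alternate along the entire increasing sequence of nodes. Attach to each slot the inequalities $(i,l)$ and $(i,l+1)$ at the ends of its interval.

For $x=(u_0,\eta u)$ and bounded $\xi$, expansion at $z=i$ gives

$$P_x(i+\eta\xi)=\eta W'(i)\bigl(u_0\xi-(\tilde Uu)_i+O(\eta)\|(u_0,u)\|\bigr),\qquad \operatorname{sgn}W'(i)=(-1)^{d-i}.\tag{4}$$

Say that $x\ne0$ *weakly covers* a slot if it satisfies both attached inequalities with $\ge$ in place of $>$. Steps 3 and 4 prove (b) and (c) for weak covering, so that they survive a final perturbation.

*Step 2. Multiple roots.* Let $\mu_1,\dots,\mu_d$ be nonnegative integers with sum $n$, at least one of which exceeds 1. We claim that $P_x$ is divisible by $\prod_i(z-i)^{\mu_i}$ only if $x=0$.

Divisibility amounts to the $n$ equations $P_x^{(r)}(i)=0$, $0\le r<\mu_i$. Their matrix is $[B\mid -M\tilde U]$, where the column $B$ comes from $W$ and the columns of $M$ come from the polynomials $W(z)/(z-i)$. The roots of $W$ are simple, so $B\ne0$. The polynomials $W(z)/(z-i)$ form a basis of the polynomials of degree less than $d$, so $M$ has rank $n$ by Hermite interpolation.

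The coefficient of $\varepsilon^{n-1}$ in $\det[B\mid M\tilde U]$ is $\det[B\mid MG]$, which is nonzero for small $\theta$ by Lemma 2. The determinant is therefore nonzero for small $\varepsilon$, and the claim follows. In particular, $P_x\not\equiv0$ for $x\neq0$.

*Step 3. The excess and statement (b).* We use an elementary fact. If a polynomial has weakly alternating signs at $\mu+1$ points, then its derivatives of orders $0,\dots,\mu-1$ each have a zero on the segment spanned by these points. This follows by induction, since by the mean value theorem the first derivative has weakly alternating signs at $\mu$ points.

Let $x\ne0$, and let $A$ be the set of nodes where $\sigma P_x\ge0$. Put $\omega=\sigma$ on $A$ and $\omega=-\sigma$ elsewhere, so that $\omega P_x\ge0$ at every node. The sequence $\omega$ has at most $d$ sign changes. Otherwise all derivatives of $P_x$ up to order $d$ would have zeros, forcing $P_x\equiv0$. Reversing one sign destroys at most two changes, so $m-1-2(m-|A|)\le d$. As $m+d$ is even,

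$$|A|\le(m+d)/2.\tag{5}$$

Every weakly covered slot gives a sign change of $\omega$. Suppose that, for arbitrarily small $\eta$, some unit vector weakly covers $n$ slots, two of them in one row. Pass to a sequence $\eta\to0$ along which the slots are fixed and the vectors converge to a unit vector $x^*$. Let $\mu_i$ of these slots lie in row $i$. By the fact above, $P_{x^*}$ is divisible by $\prod_i(z-i)^{\mu_i}$, contrary to Step 2. This proves the first assertion of (b).

If $d$ slots are weakly covered, there is one in each row, and they account for all sign changes of $\omega$. Let their intervals in rows $i$ and $i+1$ have numbers $l$ and $l'$. Then $\omega$ is constant from $z_{i,l+1}$ to $z_{i+1,l'}$, and both nodes belong to $A$. Thus $\sigma_{i,l+1}=\sigma_{i+1,l'}$, which means that $l\equiv l'\pmod2$.

*Step 4. Statement (c).* A subscript $S$ denotes restriction to the rows in $S$. Suppose that $\lambda=(\lambda_i)_{i\in S}$ is not in the column space of $U_S$. Let $I\subset\mathbb R^S$ be the product of the intervals of the given slots.

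Put $r=1+\operatorname{rank}U_S$. Let the $n-r$ columns of $Z$ form a basis of $\ker U_S$, and complete them to a nonsingular matrix $[Z'\mid Z]$. Since $\tilde U_SZ=\varepsilon G_SZ$, we have, uniformly in $\xi\in I$,

$$\det[\xi\mid\tilde U_S]\cdot\det[Z'\mid Z]=\varepsilon^{n-r}\bigl(\Phi(\xi)+O(\varepsilon)\bigr),\qquad \Phi(\xi)=\det[\xi\mid U_SZ'\mid G_SZ].$$

Apply Lemma 2 with $B=[\lambda\mid U_SZ']$ and with $M$ selecting the rows in $S$. It shows that $\Phi(\lambda)\ne0$ for small $\theta$. The slots are short, so $\Phi$ has no zero on $I$ for small $\delta$. Then, for small $\varepsilon$, the matrix $[\xi\mid\tilde U_S]$ is nonsingular throughout $I$.

If $x=(u_0,\eta u)$ weakly covers these slots, there is $\xi\in I$ with $P_x(i+\eta\xi_i)=0$ for all $i\in S$. By (4), these equations in $(u_0,u)$ have, after scaling, the matrix $[\xi\mid-\tilde U_S]+O(\eta)$. It is nonsingular for small $\eta$, because $I$ is compact. Hence $x=0$, a contradiction.

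*Step 5. A committee of $q$ members.* Given a filling, put $u^s=v^s+\delta w^s$ for $s\in\mathbb N_{q-1}$. Put $u^0=\lambda_*\mathbf 1$, where $\lambda_*$ is less than all list entries.

Fix a row $i$. For small $\varepsilon$, the number $(\tilde Uu^s)_i$ differs from all the $\beta_{i,l}$. Let $g(s)$ be the number of the $\beta_{i,l}$ lying below it. By the definition of a filling, $g(s)$ runs through $0,\dots,q-1$, and $g(s)\equiv s\pmod2$.

Take $x^s=(-1)^s(1,\eta u^s)$ for $0\le s<q$. By (4), the left side of inequality $(i,l)$ has at $x^s$ the sign $(-1)^{l-1+g(s)}$ if $g(s)<l$, and the opposite sign otherwise. These signs sum to

$$(-1)^{l-1}\left(\sum_{g=0}^{l-1}(-1)^g-\sum_{g=l}^{q-1}(-1)^g\right)=1.$$

So $(x^0,\dots,x^{q-1})$ is a committee.

*Step 6. General position and rational coefficients.* Number the inequalities (3) by $j\in\mathbb N_m$, and add $\zeta(1,j,\dots,j^{n-1})$ to the $j$th coefficient vector. Each $n\times n$ minor becomes a polynomial in $\zeta$ whose leading coefficient is a Vandermonde determinant. Thus the new system is in general position for small $\zeta$.

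The committee of Step 5 survives this perturbation. By compactness of the unit sphere, every consistent subsystem of the new system has a nonzero weak solution in the old one. Therefore (b) and (c) hold, and the system belongs to $\mathcal S(n,t)$ by (5). The bound $q_{\min}\ge m/d=q$ completes the proof of (a).

All these properties depend only on which subsystems are consistent. By the theorems of Gordan and Carathéodory, a subsystem in general position is inconsistent exactly when some $n+1$ of its vectors have a linear dependence with positive coefficients. By Cramer's rule, this is decided by the signs of the $n\times n$ minors.

After denominators are cleared, the minors are integer polynomials in $\theta,\delta,\varepsilon,\eta,\zeta$. They satisfy the hypotheses of Lemma 1 with a common $b$ that is polynomial in $q$ and the size of the table. Substituting the values from that lemma preserves all their signs and gives the required rational system in polynomial time. □

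**Corollary.** *If no vector hits $n$ rows of the table, then*

$$q_{\min}\ge\frac{m-\sum_i|\Lambda_i|}{n-1}.\tag{6}$$

**Proof.** Any two majorities of a committee intersect, so every slot is covered by some member. By (b) and (c), a member covers at most $n-1$ short slots. There are $m-\sum_i|\Lambda_i|$ short slots in all. □

## OPTIMALITY OF THE ACCURACY ESTIMATE

In this section $n$ is part of the input, and $t=t(n)$ is a prescribed function computable in time polynomial in $n$. Constant functions are included.

**Theorem 3.** *Fix $\rho>0$ and $c>0$. Let $t(n)$ be an integer with $1\le t(n)\le n^{1-\rho}$ for all large $n$. For systems in $\mathcal S(n,t(n))$ with $q^-<q^+$ and $m\ge n^c$, it is NP-hard to distinguish the case $q_{\min}=q^-$ from the case $q_{\min}=q^+$.*

**Proof.** We reduce from the NP-complete problem PARTITION [13]: given positive integers $e_0,\dots,e_p$ with $p\ge2$, decide whether $\pm e_1\pm\dots\pm e_p=e_0$ for some choice of signs. Choose $n$, polynomially bounded in $p$, such that

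$$4t(p+2)\le n-1.$$

The table has $p+1$ groups of $2t$ identical rows, and its remaining rows are called free. They are defined as follows.

| Rows | $(Uv)_i$ | $\Lambda_i$ |
|---|---|---|
| group $a$, $1\le a\le p$ | $v_a$ | $\{-pe_a,\ pe_a\}$ |
| group $0$ | $(v_1+\dots+v_p)/p$ | $\{-e_0,\ e_0\}$ |
| free rows | $v_{p+1}$ | $\{0\}$ |

Let $q=2L+1$ with $L$ even, and put $\varphi=tq/(n-1)$. Increasing $L$ by 2 increases $\varphi$ by an amount between $4/(n-1)$ and $1/4$. So among the first $n$ even numbers exceeding $n^c$ we can choose $L$ with $\lceil\varphi\rceil-\varphi<1/4$.

The system of Theorem 2 has $m/d=q$ and $m/(n-1)=q+2\varphi$. Consequently,

$$q^-=q,\qquad q^+=q+2\lceil\varphi\rceil>q^-.$$

Suppose that suitable signs exist. Take $v=(\pm pe_1,\dots,\pm pe_p,0,\dots,0)$ with these signs, and let $f$ be the $(p+1)$th unit vector. The pairs $(v,h\mathbf1)$, $h\in\mathbb N_L$, followed by the pairs $(-v,h\mathbf 1+Lf)$, $h\in\mathbb N_L$, form a filling. Hence $q_{\min}=q^-$.

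Suppose that no suitable signs exist. A vector hitting $n=d-2t+1$ rows would hit a row of every group and so would supply such signs. Therefore (6) applies. Since

$$\sum_i|\Lambda_i|=n-1+2t(p+2)\le\tfrac32(n-1),$$

we obtain $q_{\min}\ge q+2\varphi-\frac32>q^+-2$. Both $q_{\min}$ and $q^+$ are odd, so Theorem 1 gives $q_{\min}=q^+$. □

**Corollary.** *Let $t$ be as in Theorem 3. Unless P = NP, no polynomial algorithm finds a committee of fewer than $q^+$ members for every system in $\mathcal S(n,t)$ with $q_{\min}=q^-<q^+$.*

Thus neither the relative error $q^+/q^-$ nor the absolute error $q^+-q^-$ estimated in [2] can be reduced throughout this class. For $t=1$, the absolute error on the systems just constructed is at least $2m/(n^2-1)$.

To treat larger excess we use two known results.

(P) Petrank [14]. There is $\gamma>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

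(Z) Zuckerman's strong extractors of linear degree [15]. Fix $\kappa,\gamma'>0$. For all large $b$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^b\times\mathbb N_p\to\{0,1\}^\ell$, with $p=O(b)$ and $\ell\ge\kappa b/2$, having the following property. If $y$ is uniform on a set of at least $2^{\kappa b}$ strings and $r$ is independently uniform on $\mathbb N_p$, then $(r,\mathrm{Ext}(y,r))$ is within statistical distance $\gamma'$ of uniform. Truncating the output preserves this property.

The amplification below follows [15]. Conjunctions of equations have been replaced by linear combinations before, for example in [16, 17].

**Theorem 4.** *Fix $C\ge1$ and $c>0$. Let $2t(n)$ be a positive integer with $t(n)\le n^C$. For systems in $\mathcal S(n,t(n))$, it is NP-hard to distinguish the cases*

$$q_{\min}=\frac md\qquad\text{and}\qquad q_{\min}>\left(1+\frac{2t}{n-1}-n^{-c}\right)\frac md.$$

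**Proof.** Take a graph $(V,E)$ from (P). By repeating some edges and halving $\gamma$, we may assume that $|E|$ is a power of two.

Use (Z) with $b=\lceil\log_2(3n^C)\rceil$, $\kappa=1/(2C)$, and $\gamma'=\gamma/2$. Then $d\le2^b$, $2^{\kappa b}<3\sqrt n$, and $p=O(\log n)$. Put $R=p|V|$, and choose $n$, polynomially bounded in the size of the graph, so that

$$n\ge|E|^4,\qquad 3\sqrt n+9R^2<n.$$

We may then regard the outputs of Ext as edges and the row numbers $i\in\mathbb N_d$ as distinct $b$-bit strings.

Number the vertices of $p$ disjoint copies of the graph by $a\in\mathbb N_R$. Row $i$ selects the edge $\mathrm{Ext}(i,r)$ in copy $r$ for each $r\in\mathbb N_p$. Let $B_i$ be the set of the $2p$ ends of these edges. With $\tau=2p+2$, put

$$(Uv)_i=\sum_{a\in B_i}\tau^{ia}v_a\Big/\sum_{a\in B_i}\tau^{ia}.$$

Call a map $\chi:B_i\to\{1,2,3\}$ *proper* if no selected edge is monochromatic. Let $\Lambda_i$ consist of the values of this linear form on the proper maps. Since $\tau>3$, these values are distinct. Thus $|\Lambda_i|=K=6^p$, which is polynomial in $n$. Set $q=KL+1$, where $L$ is the least even integer not less than $\alpha n^c$.

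Suppose that the graph is 3-colorable. Fix a proper coloring and permute its colors independently in the $p$ copies. This gives $K$ vectors whose restrictions to any $B_i$ run through all proper maps. By the Remark, a filling exists, so $q_{\min}=q=m/d$.

Now suppose that every coloring leaves at least $\gamma|E|$ edges monochromatic. Fix any real vector $v$. For each row $i$ that it hits, choose a proper map $\chi$ with

$$\sum_{a\in B_i}\tau^{ia}(v_a-\chi_a)=0.\tag{7}$$

There are two kinds of such rows.

(i) *All terms of (7) vanish.* Let $E_r\subseteq E$ consist of the edges whose ends in copy $r$ receive from $v$ two distinct values in $\{1,2,3\}$. A partial coloring extends to a total one, so $|E_r|\le(1-\gamma)|E|$. A row of this kind has $\mathrm{Ext}(i,r)\in E_r$ for every $r$. By (Z), there are fewer than $2^{\kappa b}<3\sqrt n$ such rows.

(ii) *Some term of (7) is nonzero.* Let $a\ne a'$ index the largest and second largest terms in absolute value. Both terms are nonzero, and

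$$1\le\tau^{i(a-a')}\frac{|v_a-\chi_a|}{|v_{a'}-\chi_{a'}|}\le2p.$$

Since $\tau>2p$, each quadruple $(a,\chi_a,a',\chi_{a'})$ satisfies this for at most one $i$. So there are at most $9R^2$ rows of this kind.

Thus $v$ hits fewer than $n$ rows, and (6) gives

$$q_{\min}\ge\alpha(q-K)>\alpha(1-1/L)\,q\ge(\alpha-n^{-c})\,q.\qquad\square$$

**Remark.** These systems have $q_{\min}\ge q>2n^c$. By (2), the algorithm of [2] has accuracy better than $\alpha+n^{-c}$ on them, whereas accuracy $\alpha-n^{-c}$ is NP-hard to achieve.

## ALMOST UNIFORMLY DISTRIBUTED SYSTEMS OF FIXED DIMENSION

The problem is polynomially solvable for $n=2$ (see [1]) and for $t=0$. The next theorem shows that, unless P = NP, it is not polynomially solvable on any other class $\mathcal S(n,t)$. Since $\mathcal S(n,t)\subseteq\mathcal S(n,t+1)$, it suffices to consider two values of $t$.

**Theorem 5.** *There is an absolute constant $\gamma_0>0$ such that, for every fixed $n\ge3$ and each $t\in\{\frac12,1\}$, it is NP-hard to distinguish systems in $\mathcal S(n,t)$ with $q_{\min}=m/d$ from those with $q_{\min}\ge(1+\gamma_0/n)\,m/d$.*

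**Proof.** We use Petrank's result on bounded three-dimensional matching [14]. An instance consists of three disjoint sets of size $s$ and a family $T$ of transversal triples, each element lying in at most $\Delta$ triples. For some constants $\Delta$ and $\gamma>0$, it is NP-hard to distinguish instances having $s$ disjoint triples from those having at most $(1-\gamma)s$.

We first pass to the packing of triangles in a tripartite graph, using a gadget with two states in the manner of Holyer [18].

*The graph.* Denote the three sets by $X_2,X_4,X_6$, with indices modulo 6. Add vertices $o_1,o_3,o_5$, and join each element of $X_j$ to $o_{j-1}$ and $o_{j+1}$. This graph is bipartite. Each triple $(x_2,x_4,x_6)\in T$ determines a chordless hexagon

$$(c_1,\dots,c_6)=(o_1,x_2,o_3,x_4,o_5,x_6).$$

For each triple add new vertices $g_1,\dots,g_6$, distinct except that $g_4=g_1$. Add also the 18 *private* edges $g_jc_j$, $g_jc_{j+1}$, and $g_jg_{j+1}$. The triangles containing these new vertices are precisely

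- the eight *active* triangles $g_jc_jc_{j+1}$ $(j\in\mathbb N_6)$, $g_1g_2g_3$, and $g_4g_5g_6$;
- the six *idle* triangles $g_{j-1}g_jc_j$ $(j\in\mathbb N_6)$.

Each private edge lies in exactly one active and one idle triangle, and these incidences connect all fourteen triangles. Hence an edge-disjoint packing that covers all private edges of a gadget uses either exactly its idle triangles or exactly its active ones. The idle triangles cover only the private edges. The active ones also cover the hexagon.

Give $o_j$ and the elements of $X_j$ the color $j\bmod3$, and give $g_j$ the color $(j+2)\bmod 3$. This coloring is proper. For $r\in\mathbb N_3$, the set $E_r$ of edges joining colors $r$ and $r+1$ has size

$$K=2s+6|T|\le(2+6\Delta)s.$$

Let $\nu$ be the greatest number of edge-disjoint triangles. If there are $s$ disjoint triples, making their gadgets active and all others idle gives $\nu=K$.

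Conversely, a largest packing leaves $3(K-\nu)$ edges uncovered. Consider the $s$ edges from $o_1$ to $X_2$. A gadget covers at most one of them. So at most $3(K-\nu)$ of these edges are uncovered or are covered by a gadget having an uncovered private edge. The others are covered by completely active gadgets, whose triples are disjoint. In the negative case, therefore,

$$K-\nu\ge\gamma s/3\ge\gamma_1K,\qquad\text{where }\gamma_1=\frac{\gamma}{6+18\Delta}.$$

By taking disjoint copies of the original instance, we may assume that $K\ge2n/\gamma_1$.

*The table.* Number the vertices by distinct positive integers. If an edge of $E_r$ joins vertex $a$ of color $r$ to vertex $a'$ of color $r+1$, label it $2^{a'}-2^a$. The labels within each $E_r$ are distinct. By uniqueness of binary expansions, three edges, one from each $E_r$, have labels summing to zero if and only if they form a triangle.

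Let $\Lambda_1$ and $\Lambda_2$ be the sets of labels of $E_1$ and $E_2$. For $3\le i\le d$, let $\Lambda_i$ consist of the labels of $E_3$ multiplied by $-\frac12$. Put

$$(Uv)_1=v_1,\qquad(Uv)_2=v_2,\qquad(Uv)_i=\frac{v_1+v_2}2\quad(3\le i\le d),$$

and take $q=2K+1$. All heights are then 1 or 2, and all slots of height 1 are short.

If $\nu=K$, the triangles of a packing give $K$ vectors as required in the Remark on fillings. Hence $q_{\min}=q=m/d$.

In the negative case, take a minimal committee and assign each of the $2Kd$ slots to one member that covers it. By Theorem 2(b), a member receives at most $d$ slots. If it receives exactly $d$, it receives one in each row, all of the same height.

At most $K$ members receive $d$ slots of height 2, since the first row has only $K$ such slots. A member receiving $d$ slots of height 1 determines a triangle, by Theorem 2(c) with $S=\mathbb N_n$. These triangles are edge-disjoint, so there are at most $\nu$ such members. Therefore

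$$2Kd\le(d-1)\,q_{\min}+K+\nu.$$

Since $d-1\le n$, it follows that

$$q_{\min}-q\ \ge\ \frac{K-\nu}{d-1}-1\ \ge\ \frac{\gamma_1K}{2n}\ \ge\ \frac{\gamma_1}{6n}\,q.$$

The theorem holds with $\gamma_0=\gamma_1/6$. □

**Remark.** By (2), the asymptotic relative error of the algorithm on these classes is at most $2/(n-1)$. Its order in $n$ is thus optimal, unless P = NP, even among algorithms whose running time has an exponent depending on $n$.

The case $t=\frac12$ shows that the condition $m=2k+n-1$ of [2], which matters little for the estimates, is essential for exact solvability. For $n=3$, consider systems in general position with at least $k$ normal vectors in every open hemisphere. The problem is polynomial when there are $2k+2$ inequalities and APX-hard when there are $2k+3$.

## CONCLUSIONS

Unless P = NP, the minimal committee problem is polynomially solvable on $\mathcal S(n,t)$, for fixed $n$ and $t$, only when $n=2$ or $t=0$. In variable dimension, $1+2t/(n-1)$ is its asymptotic approximability threshold, up to any inverse polynomial in $n$, for every efficiently computable, polynomially bounded positive excess. For integer excess $1\le t\le n^{1-\rho}$, the two estimates of Theorem 1 are NP-hard to tell apart exactly as they stand.

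The coefficients in the reductions have polynomial length but exponential magnitude, so the results do not address systems with small integer coefficients. The exact threshold in fixed dimension also remains open. For $t=1$ and $n\ge3$, it lies between $1+\gamma_0/n$ and $1+2/(n-1)$.
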